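\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[margin=2.55cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{The Size of Recurrent Neural Networks for Time-Uniform Approximation of Lipschitz Systems that Contract on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The size that a ReLU recurrent neural network needs in order to follow a random dynamical system for all time, to accuracy $\epsilon$ in $p$-th mean, is studied. The systems have a $d$-dimensional state and an $m$-dimensional stationary input, both in cubes, with $m\geq d$. They are $L$-Lipschitz in the state with $L>1$, are $1$-Lipschitz in the input, and contract $p$-th moments at rate $\lambda<1$. Let $q=p+\log(1/\lambda)/\log L$. If $q>d$, the worst-case size is $\epsilon^{-\kappa}$ up to logarithmic factors, where
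\[
\kappa=\frac{d+m}{2}\cdot\frac{q}{q-d}.
\]
If $q\leq d$, it grows faster than every power of $1/\epsilon$. For independent inputs the exponent is $(d+m)/2$, whatever the value of $q$. The lower bounds allow arbitrary real weights, hidden memory, and any network initialisation independent of the inputs. When $m>d$ they need only $(d+1)$-dependent inputs. The upper bound is attained by a network that feeds back nothing but its output.
\end{abstract}

\section{Introduction}

The approximation rates of feedforward ReLU networks are well understood. A Lipschitz function on a $D$-dimensional cube can be approximated to accuracy $\delta$ with order $\delta^{-D/2}$ real weights, and this exponent is optimal \cite{Yar17,Yar18}.

A recurrent neural network (RNN) iterates such an approximation, and its errors may build up. They do not build up if the system being approximated forgets its past quickly enough. Time-uniform approximation theorems of this kind are given in \cite{Mat93,HR20} for deterministic systems, and in \cite{GO20} for filters with stochastic inputs. Bishop \cite{Bis22} formulates such a theorem for random dynamical systems whose inputs are stationary, possibly dependent, and whose trajectories approach each other exponentially fast \emph{in $p$-th mean}. The individual maps need not be contractions.

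No bound on the size of the network is given in \cite{Bis22}. The proof there estimates the trajectory error by a constant multiple of the one-step error. This suggests that, with a $d$-dimensional state and an $m$-dimensional input, order $\epsilon^{-(d+m)/2}$ weights should be enough for accuracy $\epsilon$.

In this article we determine the \textbf{worst-case network size under contraction on average}, for Lipschitz systems on cubes. The suggested rate is correct for independent inputs and fails for dependent ones. If $L>1$ bounds the Lipschitz constants in the state and $\lambda$ is the contraction rate of $p$-th moments, the answer is governed by
\begin{equation}\label{eq:q}
q\,:=\,p+\frac{\log(1/\lambda)}{\log L}.
\end{equation}
For $q>d$, a one-step error $\delta$ causes a trajectory error of order at most $\delta^{1-d/q}$. When $m\geq d$, we show that this exponent is attained, and that no choice of recurrent architecture avoids its cost. The exponent of the network size is then multiplied by exactly $q/(q-d)$. For $q\leq d\leq m$ no polynomial size bound exists.

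The closest quantitative results that we know of concern other classes of systems. Metric-entropy optimal RNNs are constructed for linear systems in \cite{HGB22}, and for systems with Lipschitz fading memory in \cite{PHB24}; in both cases forgetting is required along every input sequence. State dimensions and contraction margins for forecasting long-memory targets are studied in \cite{Song26}. Stationary solutions of iterations that contract on average are constructed in \cite{Elt90,WS04,DT21}, with no network involved. We are not aware of an earlier size bound, upper or lower, specific to the hypothesis of \cite{Bis22}.

The lower bound rests on a small amplifier whose position is random. A fixed starting point almost never meets it, so it is nearly invisible to contraction on average. Dependent inputs, however, can put the trajectory inside it. We return to the origins of the other ingredients, and to what remains open, after the proof.

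\section{Dynamical Systems}

Fix $d,m\geq1$, any norm $\|\cdot\|$ on $\R^d$, and numbers $p\in[1,\infty)$, $L>1$, $\lambda\in(0,1)$ and $C\geq1$. Define $q>p$ by \eqref{eq:q}, so that $\lambda=L^{p-q}$. Positive constants $c,c'$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on these data unless we say otherwise. They may change from line to line. We write $\|Y\|_p=\E[\|Y\|^p]^{1/p}$ for random $Y$, and $\|u\|_\infty$ for the maximum norm of a vector.

\subsection{Random Dynamical Systems that Contract on Average}

Let $\X=[-1,1]^d$ and $\U=[-1,1]^m$. A system consists of a map $f:\X\times\U\to\X$ and a stationary process $\{U_t\}$ in $\U$. Put
\[
F_t=f(\cdot,U_t),\qquad \Phi_{s,t}=F_t\circ\cdots\circ F_{s+1},\qquad \Phi_{t,t}=\mathrm{Id},\qquad X^x_t=\Phi_{0,t}(x).
\]
We call the system \emph{admissible} if, for all states $x,y$, all inputs $u,v$ and all $t>s\geq0$,
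\begin{align}
\|f(x,u)-f(y,v)\|&\,\leq\, L\|x-y\|+\|u-v\|_\infty,\label{eq:lip}\\
\E\big[\|X^x_t-X^y_t\|^p\big]&\,\leq\, C\lambda^{t-s}\,\E\big[\|X^x_s-X^y_s\|^p\big].\label{eq:con}
\end{align}
Condition \eqref{eq:con} is the \emph{exponential $p$-contractivity} of \cite[(2.6)]{Bis22}.

The starting points in \eqref{eq:con} are deterministic. To handle points that depend on the inputs we use the modulus of continuity
\[
\omega(\Phi,\delta)=\sup\{\|\Phi(x)-\Phi(y)\|: x,y\in\X,\ \|x-y\|\leq\delta\}.
\]

\begin{lemma}\label{lem:mod}
Let $q>d$ and let $\nu$ be the midpoint of $(\max\{p,d\},q)$. For every admissible system,
\begin{align}
\|\omega(\Phi_{0,k},\delta)\|_p&\,\lesssim\,\delta^{1-d/\nu}L^{-k(q-\nu)/\nu},&&k\geq0,\ \delta>0,\label{eq:mod1}\\
\sum_{k\geq0}\|\omega(\Phi_{0,k},\delta)\|_p&\,\lesssim\,\delta^{1-d/q},&&0<\delta\leq1.\label{eq:mod2}
\end{align}
\end{lemma}

\begin{proof}
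The map $\Phi_{0,k}$ is $L^k$-Lipschitz. Together with \eqref{eq:con} at $s=0$, this gives
\[
\E\big[\|\Phi_{0,k}(x)-\Phi_{0,k}(y)\|^\nu\big]\leq L^{k(\nu-p)}C\lambda^k\|x-y\|^\nu=CL^{-k(q-\nu)}\|x-y\|^\nu .
\]
Rademacher's theorem and Fatou's lemma, applied to difference quotients, yield $\E\int_\X\|D\Phi_{0,k}\|^\nu\,dx\lesssim L^{-k(q-\nu)}$. Since $\nu>d$, Morrey's inequality on the cube gives $\omega(\Phi,\delta)\lesssim\delta^{1-d/\nu}(\int_\X\|D\Phi\|^\nu dx)^{1/\nu}$ for every Lipschitz $\Phi$. As $\nu>p$, we obtain \eqref{eq:mod1}.

Define the real number $k_*\geq0$ by $L^{k_*}=\delta^{-d/q}$. Use the bound $\omega(\Phi_{0,k},\delta)\leq L^k\delta$ for $k\leq k_*$, and \eqref{eq:mod1} for $k>k_*$. The first bound increases geometrically in $k$ and the second decreases geometrically. Both equal $\delta^{1-d/q}$ at $k=k_*$, which proves \eqref{eq:mod2}.
\end{proof}

\subsection{Example: An Amplifier at a Random Position}\label{sec:amp}

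Let $|\cdot|$ be the largest multiple of the Euclidean norm with $|z|\leq\|z\|$ for all $z$, and let $\langle\cdot,\cdot\rangle$ be its inner product. Choose $e$ with $|e|=\|e\|=1$. Put $\ell=\lambda^{1/p}$, so that $(L/\ell)^p=L^q$.

Let $\theta\in(0,1)$ be a small number, to be fixed in Section \ref{sec:main} in terms of the data above; the constants in this subsection may depend on it. Let $K$ be uniform on $[-\theta^2,\theta^2]^d$, and let $\eta\asymp\theta^2$ be the maximum of $|\cdot|$ on that cube. Given an integer $n\geq2$ and a radius $0<\rho\leq(1-\ell)\eta/(1+L)$, define
\begin{equation}\label{eq:phi}
\delta=\rho L^{-n},\qquad \phi(r)=\delta+L\min\{r,\rho\}+\ell\max\{r-\rho,0\},\qquad \beta=\rho^d\sum_{j=0}^nL^{j(q-d)}.
\end{equation}
The function $\phi$ is increasing, with slope $L$ below $\rho$ and slope $\ell$ above it. It maps each of $[0,6\eta]$ and $[\rho,\infty)$ into itself. Near $r=0$ it magnifies a difference $\delta$ to a difference of order $\rho$, after which the offset $\delta$ has pushed every orbit out of the expanding region. The next lemma shows that, when $\beta$ is small, this magnification hardly affects $p$-th moments.

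\begin{lemma}\label{lem:amp}
For $x,y\in\R^d$ put $r_x=\min\{|x-K|,6\eta\}$ and $\Delta_k=|\phi^k(r_x)-\phi^k(r_y)|$. Then, for all $k\geq0$,
\[
\|\Delta_{k+1}\|_p\,\leq\,\ell\,(1+c\beta^{1/p})\,\|\Delta_k\|_p .
\]
\end{lemma}

\begin{proof}
Let $J(r)$ be the number of $j\geq0$ with $\phi^j(r)<\rho$. If $J(r)>j$, then $r,\phi(r),\ldots,\phi^j(r)$ are all below $\rho$. Hence $L^jr<\rho$, and also $L^{j-1}\delta<\rho$ if $j\geq1$. Thus $r<\rho L^{-j}$ and $j\leq n$. Put $v(r)=(L/\ell)^{J(r)}-1$, which vanishes for $r\geq\rho$. For every $z\in\R^d$,
\begin{equation}\label{eq:v}
\E\big[v(|z-K|)^p\big]\,\leq\,\sum_{j=0}^nL^{q(j+1)}\,\Prob\big(|z-K|<\rho L^{-j}\big)\,\lesssim\,\beta .
\end{equation}
By the chain rule, $\ell^k\leq(\phi^k)'\leq\ell^k(1+v)$ almost everywhere. If $S$ is the integral of $v$ over the interval between $r_x$ and $r_y$, then
\[
\ell^k\Delta_0\,\leq\,\Delta_k\,\leq\,\ell^k(\Delta_0+S).
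\]
It therefore suffices to prove $\|S\|_p\lesssim\beta^{1/p}\|\Delta_0\|_p$.

If $|x|,|y|\geq2\eta$, then $r_x,r_y\geq\eta>\rho$ and $S=0$. So assume $|x|<2\eta$. Since $r_y=6\eta$ whenever $|y|\geq7\eta$, we may also assume $|y|\leq7\eta$. Let $z_a=x+a(y-x)$ for $a\in[0,1]$. The function $a\mapsto r_{z_a}$ is $|x-y|$-Lipschitz and takes every value between $r_x$ and $r_y$. Hence $S\leq|x-y|\int_0^1v(|z_a-K|)\,da$, and \eqref{eq:v} gives $\|S\|_p\lesssim\beta^{1/p}|x-y|$.

It remains to check that $\|\Delta_0\|_p\gtrsim|x-y|$. If $|y|>5\eta$, then $\Delta_0\geq4\eta-3\eta\geq|x-y|/9$. If $|y|\leq5\eta$, the cut-off at $6\eta$ has no effect, and
\[
\Delta_0=\frac{|r_x^2-r_y^2|}{r_x+r_y}\geq\frac{|\langle x-y,\,x+y-2K\rangle|}{9\eta}.
\]
The law of $K$ is symmetric, so the last numerator has mean at least $2\,\E|\langle x-y,K\rangle|\gtrsim|x-y|$.
\end{proof}

\section{Recurrent Neural Network Architectures}

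We use the deep RNNs of \cite[Section 3]{Bis22}. With $\sigma=\max\{\cdot,0\}$ acting on components, a network with $M$ layers computes
\begin{equation}\label{eq:rnn}
h_{0,t}=U_t,\qquad h_{l,t}=\sigma\big(\tau_l(h_{l-1,t})+\varphi_l(h_{t-1})\big)\quad(1\leq l<M),\qquad \widehat X_t=h_{M,t}=\tau_M(h_{M-1,t}).
\end{equation}
Here $\tau_l,\varphi_l$ are affine, and $h_t=(h_{1,t},\ldots,h_{M,t})$ is the network state. The \emph{size} is the number of neurons plus the number of non-zero coefficients of the affine maps. These coefficients are arbitrary real numbers. A network has \emph{output feedback} if $\widehat X_t=\widehat f(\widehat X_{t-1},U_t)$ for a feedforward ReLU network $\widehat f$.

The initial network state $H_0$ may be random, but we always take it independent of the input process, so that it cannot reveal future inputs. Let $W(\epsilon)\leq\infty$ be the least $W$ with the following property: for every admissible system and every $x\in\X$, there are an RNN of size at most $W$ and an initial state $H_0$ such that
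\begin{equation}\label{eq:goal}
\sup_{t\geq1}\ \|\widehat X_t-X^x_t\|_p\,\leq\,\epsilon .
\end{equation}

\subsection{From Map Error to Trajectory Error}

Suppose $g:\X\times\U\to\X$ is measurable and $\sup\|g-f\|\leq\delta\leq1$. Let $Y_0=x$ and $Y_t=g(Y_{t-1},U_t)$. As in \cite{Bis22}, the error telescopes:
\begin{equation}\label{eq:tele}
Y_t-X^x_t\,=\,\sum_{s=1}^t\Big(\Phi_{s,t}(Y_s)-\Phi_{s,t}\big(F_s(Y_{s-1})\big)\Big).
\end{equation}
The two arguments of $\Phi_{s,t}$ are within $\delta$ of each other, but they may be correlated with $\Phi_{s,t}$. We bound each term by $\omega(\Phi_{s,t},\delta)$. For $q>d$, stationarity and Lemma \ref{lem:mod} then give
\begin{equation}\label{eq:holder}
\sup_{t\geq1}\ \|Y_t-X^x_t\|_p\,\lesssim\,\delta^{1-d/q}.
\end{equation}

\section{The Size Needed for Time-Uniform Trajectory Approximation}\label{sec:main}

A process is \emph{$k$-dependent} if $\{U_s:s\leq t\}$ and $\{U_s:s>t+k\}$ are independent for every $t$. For $q>d$ let
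\[
\kappa\,=\,\frac{d+m}{2}\cdot\frac{q}{q-d}.
\]

\begin{theorem}\label{thm:main}
The following hold for all sufficiently small $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $q>d$, then $W(\epsilon)\lesssim\epsilon^{-\kappa}$, and networks with output feedback achieve this.
\item[(b)] If $q>d$ and $m\geq d$, then $W(\epsilon)\geq\epsilon^{-\kappa}/\log^c(1/\epsilon)$.
\item[(c)] If $q\leq d$ and $m\geq d$, then $W(\epsilon)\geq\exp(c\,\epsilon^{-1/3})$.
\end{enumerate}
More precisely, in (b) and (c) there is a system, depending on $\epsilon$ and admissible with $C=1$, for which every RNN below the stated size has $\E\|\widehat X_t-X_t^x\|>\epsilon$ for all $x$ and all sufficiently large $t$. Its input is ergodic, and is $(d+1)$-dependent if $m>d$.
\end{theorem}

With $C=1$, the $p$-th moment of the distance between two trajectories shrinks by the factor $\lambda$ at every step. The lower bounds are therefore not caused by an overshoot in \eqref{eq:con}, nor by an initial transient.

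\begin{proof}
\textbf{Upper bound}: Lemma \ref{lem:yar} in Appendix \ref{app:ff} provides a feedforward network $\widehat f:\X\times\U\to\X$ of size $\lesssim\delta^{-(d+m)/2}$ with $\sup\|\widehat f-f\|\leq\delta$. Feed back its output, start it at $x$, and take $\delta=c\,\epsilon^{q/(q-d)}$ in \eqref{eq:holder}. This proves (a).

\medskip
\textbf{The maps}: Now let $m\geq d$, and take $n,\rho,\delta,\phi,\beta$ as in Section \ref{sec:amp}, with $n$ large. Divide $[-\theta,\theta]^d\times[-1,1]^m$ into $N=\lfloor c_1/\delta\rfloor^{d+m}$ congruent boxes by dividing each side equally. The \emph{core} of a box is the concentric box with half the side lengths. For a table $b\in\{0,1\}^N$, let $\psi_b:\R^d\times\R^m\to[0,\delta]$ equal $b_i\delta$ on the core of box $i$, and decrease linearly along rays from the centre to zero on the boundary of that box. Set $\psi_b=0$ outside the boxes. If $c_1>0$ is small enough in terms of $\theta$, then $\psi_b$ is $\theta$-Lipschitz in each argument.

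For $w\in[-1,1]^m$ put $w^-=(w_1,\ldots,w_d)$. Put $w^+=(w_2,\ldots,w_{d+1})$ if $m>d$, and $w^+=w$ if $m=d$. Let $\clip$ truncate each coordinate to $[-1,1]$. Define three maps, for all $x\in\R^d$:
\begin{align*}
\text{place:}\qquad f_{-1}(x,w)&=\theta w^-,\\
\text{read:}\qquad\ \ f_{0}(x,w)&=\theta\clip(x)+\psi_b(x,w)\,e,\\
\text{run:}\qquad\ \ f_{1}(x,w)&=\theta^2w^++\phi\big(\min\{|x-\theta^2w^-|,\,6\eta\}\big)\,e .
\end{align*}
Their values and their Lipschitz constants in $w$ are $O(\theta)$, uniformly in $n,\rho,b$. In $x$, the first is constant, the second is $O(\theta)$-Lipschitz, and the third is $L$-Lipschitz.

Let $o_j=(j/2,0,\ldots,0)\in\R^m$ for $j=-1,0,1$. Fix a Lipschitz partition of unity $\chi_{-1},\chi_0,\chi_1$ on $\R$ with $\chi_j=1$ on $[j/2-1/8,\,j/2+1/8]$, and set
\[
f^b(x,u)=\sum_{j=-1}^1\chi_j(u_1)\,f_j\big(x,\clip(8(u-o_j))\big).
\]
The input $u=o_j+w/8\in\U$ then applies the map $f_j(\cdot,w)$. We fix $\theta$ so small that $f^b$ takes values in $\X$, satisfies \eqref{eq:lip} on all of $\R^d\times\R^m$, and has an $\ell$-Lipschitz read map.

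\medskip
\textbf{The inputs}: Take independent random variables $B_t,A'_t,Z_t$, $t\in\mathbb Z$, which we call innovations. Here $B_t$ is Bernoulli with mean $1/n$, $A'_t$ is uniform on $[-1,1]^d$, and $Z_t$ is uniform on $[-1,1]^m$. We define $U_t=o_j+w/8$, together with a position $A_t\in[-1,1]^d$, as follows.
\begin{itemize}
\item If $B_t=1$, \emph{place}. Set $A_t=A'_t$, and let $w$ be $A_t$ padded with zeros.
\item If $B_t=0$ and $B_{t-1}=1$, \emph{read}. Set $A_t=A_{t-1}$ and $w=Z_t$.
\item If $B_t=B_{t-1}=0$, \emph{run}. If $m=d$, let $w=A_{t-1}$. If $m>d$, let $w$ consist of $A_{t-1}$, then the first coordinate of $A'_t$, then zeros. Set $A_t=w^+$.
\end{itemize}
Almost surely every time is preceded by a place step. So the input is a well-defined stationary function of an independent and identically distributed sequence, and it is ergodic. Its law does not depend on $b$. Conditionally on all the $B_s$ and $Z_s$, each $A_t$ is uniform on $[-1,1]^d$.

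If $m>d$, then $d$ consecutive run steps replace every coordinate of the position. Hence $A_t$ depends only on the innovations at times $t-d,\ldots,t$, and $U_t$ only on those at times $t-d-1,\ldots,t$. The input is then $(d+1)$-dependent.

If the state at time $s$ is $z$ and the next $k\geq1$ steps are run steps, then by induction the state at time $s+k$ is
\begin{equation}\label{eq:run}
\theta^2A_{s+k}+\phi^k\big(\min\{|z-\theta^2A_s|,\,6\eta\}\big)\,e .
\end{equation}

\medskip
\textbf{Contraction on average}: Fix $x,y\in\R^d$. A place step merges the two trajectories. Therefore
\[
\E\big[\|X^x_t-X^y_t\|^p\big]=(1-1/n)^t\,\E[a_t],
\]
where $a_t$ is the same moment conditioned on $B_0$, $Z_1$ and the event $B_1=\cdots=B_t=0$.

If $B_0=0$, all $t$ steps are run steps. By \eqref{eq:run}, in the notation of Lemma \ref{lem:amp} with $K=\theta^2A_0$, we have $a_t=\|\Delta_t\|_p^p$ for $t\geq1$, while $a_0=\|x-y\|^p\geq\|\Delta_0\|_p^p$. So
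\begin{equation}\label{eq:step}
a_{t+1}\,\leq\,\lambda(1+c\beta^{1/p})^p\,a_t,\qquad t\geq0 .
\end{equation}
If $B_0=1$, the first step is a read step, and $a_1\leq\lambda a_0$. The two resulting points are determined by $Z_1$, while $K=\theta^2A_1$ is still uniform. The previous case, applied to these points, gives \eqref{eq:step} for $t\geq1$.

If $c\beta^{1/p}\leq1/(pn)$, then $(1-1/n)(1+c\beta^{1/p})^p\leq1$, and \eqref{eq:con} holds with $C=1$. By \eqref{eq:phi}, we ensure this by choosing, with a small constant $c_2>0$,
\begin{equation}\label{eq:rho}
\rho=\begin{cases}c_2\,n^{-p/d}\,L^{-n(q-d)/d}&\text{if }q>d,\\ c_2\,n^{-(p+1)/d}&\text{if }q\leq d.\end{cases}
\end{equation}
Every table $b$ now gives an admissible system, and $\log N\asymp n$.

\medskip
\textbf{The trajectory displays the table}: Fix an integer $k_0\geq0$ with $L^{k_0}(L-1)\geq1$. Let $k=n-k_0\geq1$ and $T=k+2$. For $j<k$, induction gives $\phi^j(\delta)=\delta(1+L+\cdots+L^j)\leq\delta L^k/(L-1)\leq\rho$. Consequently
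\begin{equation}\label{eq:gap}
\phi^k(\delta)-\phi^k(0)=L^k\delta=L^{-k_0}\rho .
\end{equation}
Fix $s\geq0$. Let $E_i$ be the event that $B_{s+1}=1$, that $B_{s+2}=\cdots=B_{s+T}=0$, and that $(\theta A_{s+1},Z_{s+2})$ lies in the core of box $i$. These $N$ events are disjoint and equally likely. Their union has probability
\begin{equation}\label{eq:prob}
n^{-1}(1-1/n)^{k+1}2^{-(d+m)}\,\gtrsim\,1/n .
\end{equation}
On $E_i$ we have $X^x_{s+1}=\theta A_{s+1}$, and then $X^x_{s+2}=\theta^2A_{s+2}+b_i\delta e$. By \eqref{eq:run},
\begin{equation}\label{eq:display}
X^x_{s+T}=\theta^2A_{s+T}+\phi^k(b_i\delta)\,e .
\end{equation}
Let $\zeta=\theta^2\langle A_{s+T},e\rangle+\frac12(\phi^k(0)+\phi^k(\delta))$. This is a function of $U_{s+T}$ that does not involve $b$. Since $|\langle z,e\rangle|\leq\|z\|$, on $E_i$ we have
\begin{equation}\label{eq:wrong}
\mathbf 1\{\langle\widehat X_{s+T},e\rangle>\zeta\}\neq b_i\quad\Longrightarrow\quad\|\widehat X_{s+T}-X^x_{s+T}\|\geq\tfrac12L^{-k_0}\rho .
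\end{equation}

\medskip
\textbf{A small network cannot hold the table}: Let $\mu_i$ be the law of $(U_{s+1},\ldots,U_{s+T})$ given $E_i$; it does not depend on $s$. The event $E_i$ is determined by this block of inputs. Moreover, $E_i$ and the value of the block on $E_i$ depend only on the innovations after time $s$. The network state $h_s$ is a function of $H_0,U_1,\ldots,U_s$. Hence, given $E_i$, the block is independent of $h_s$, and $h_s$ keeps its unconditional law.

Apply Lemma \ref{lem:count} in Appendix \ref{app:count} to $\mu_1,\ldots,\mu_N$. Since $T\asymp\log N\asymp n$, its hypothesis holds for the size
\[
W_n=c\,\delta^{-(d+m)/2}/n .
\]
We obtain a table $b$ on which every network of size at most $W_n$, from every state, makes the wrong decision in \eqref{eq:wrong} with average probability above $1/16$. Integrating over $h_s$ and using \eqref{eq:prob}, every such network satisfies
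\[
\E\|\widehat X_t-X^x_t\|\,>\,\epsilon_n:=c'\rho/n,\qquad t\geq T .
\]

Suppose $q>d$, and take the largest $n$ with $\epsilon_n\geq\epsilon$. By \eqref{eq:rho}, $n\asymp\log(1/\epsilon)$ and $L^{n(q-d)/d}\asymp n^{-1-p/d}/\epsilon$. Thus
\[
\delta^{-1}\,\gtrsim\, L^{nq/d}\,\asymp\,\big(n^{-1-p/d}/\epsilon\big)^{q/(q-d)},
\]
and substitution in $W_n$ proves (b).

Suppose $q\leq d$. Then $p<d$, so $\epsilon_n\gtrsim n^{-3}$, and we may take $n\asymp\epsilon^{-1/3}$ with $\epsilon_n\geq\epsilon$. Since $\delta^{-1}\gtrsim L^n$, this proves (c).
\end{proof}

\subsection{Example: Failure of the Linear Error Bound}

The same systems show that \eqref{eq:holder} is sharp up to logarithms, even when the approximating map is itself exponentially $p$-contractive.

\begin{corollary}\label{cor:holder}
Let $q>d$ and $m\geq d$. For every sufficiently small $\delta'>0$ there are two systems $f,g$ with a common input, both admissible with $C=1$, such that $\sup\|f-g\|\leq\delta'$ and their trajectories $X_t,Y_t$ from any common starting point satisfy
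\[
\E\|X_t-Y_t\|\,\geq\,(\delta')^{1-d/q}/\log^c(1/\delta')\qquad\text{for all sufficiently large }t .
\]
\end{corollary}

\begin{proof}
Take the tables $b\equiv0$ and $b\equiv1$, and the least $n$ with $\delta\leq\delta'$. Then $\delta'\asymp\delta\asymp n^{-p/d}L^{-nq/d}$. By \eqref{eq:gap}--\eqref{eq:display}, the mean distance at every time $t\geq T$ is $\gtrsim\rho/n\asymp n^{-1-p/d}L^{-n(q-d)/d}$.
\end{proof}

In particular, an estimate linear in the one-step error, such as \cite[(4.5)]{Bis22}, does not follow from stationarity and \eqref{eq:con}.

\subsection{Generalisation to Non-Compact Domains}

The setting of \cite{Bis22} includes unbounded states and inputs, and its conclusion asks the network to be contractive too. Under exponential tails, both features cost only logarithmic factors.

\begin{corollary}\label{cor:noncompact}
Let $q>d$. Let $f:\R^d\times\R^m\to\R^d$ and a stationary input satisfy \eqref{eq:lip} and \eqref{eq:con}, and suppose that $\sup_{t\geq1}\E\exp(a\|X^0_t\|+a\|U_t\|_\infty)\leq a'$ for some $a,a'>0$. For all small $\epsilon$, some RNN of size at most $\epsilon^{-\kappa}\log^c(1/\epsilon)$, started at zero, satisfies \eqref{eq:goal} with $x=0$. Here the constants may also depend on $a,a'$. The state of this network is exponentially $p$-contractive, with a constant $C$ that depends on the network.
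\end{corollary}

The proof is in Appendix \ref{app:noncompact}. For $m\geq d$ the exponent cannot be lowered in general. Indeed, the systems $f^b$ satisfy \eqref{eq:lip} and \eqref{eq:con} on the whole space, and their inputs and trajectories from $0$ are uniformly bounded.

\section{Discussion}

It is asked in \cite[Section 5]{Bis22} whether feedback that stores information could give smaller networks than feedback of the state estimate alone. For $q>d$ and $m\geq d$, Theorem \ref{thm:main} answers this in the worst case, as $\epsilon\to0$. Output feedback is optimal up to logarithmic factors among all networks \eqref{eq:rnn}. What has to change is the accuracy of the map approximation, from order $\epsilon$ to order $\epsilon^{q/(q-d)}$.

The systems in the lower bound are well behaved in the usual qualitative senses. All their trajectories merge at the first place step, so they have a unique stationary solution. When $m>d$, every mixing coefficient of their input vanishes beyond lag $d+1$. Assumptions on the decay rate of mixing coefficients therefore cannot restore the exponent $(d+m)/2$. The dependence is used only to make the present state agree with the position that the next inputs will magnify. Debaly and Truquet \cite{DT21} avoid this issue by assuming contraction conditionally on the past.

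Several ingredients are borrowed. The expansion \eqref{eq:tele} is the discrete Alekseev--Gr\"obner formula used in \cite{Bis22}; see also \cite{HR20}. Passing from two-point moment bounds to a modulus of continuity, as in Lemma \ref{lem:mod}, is standard for stochastic flows \cite{Kun90}. Tables of Lipschitz bumps go back to \cite{KT59}. Their combination with Vapnik--Chervonenkis bounds is the method of \cite{Yar17,Yar18}, and is extended to integral norms in \cite{AFGM22}. Such bounds for recurrent networks appear in \cite{KS98}. The new elements are the randomly placed amplifier, the exponent $q/(q-d)$, and the agreement of the two bounds.

We have not determined the exponent when $m<d$ and $q>d$, where only the upper bound is proved. We also make no claim that the bound in Theorem \ref{thm:main}(c) is sharp. Finally, the amplifier has corners at the small scale $\rho$, and the answer may be different for systems with bounded second derivatives.

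\section{Additional Examples}

\subsection{Independent Inputs}

Let $W_{\mathrm{ind}}(\epsilon)$ be defined as $W(\epsilon)$, with the inputs restricted to be independent.

\begin{corollary}
For every value of $q$ and all small $\epsilon$, we have $W_{\mathrm{ind}}(\epsilon)\lesssim\epsilon^{-(d+m)/2}$. If $m\geq d$, then also $W_{\mathrm{ind}}(\epsilon)\gtrsim\epsilon^{-(d+m)/2}/\sqrt{\log(1/\epsilon)}$.
\end{corollary}

\begin{proof}
In \eqref{eq:tele}, the map $\Phi_{s,t}$ is now independent of its two arguments. Conditioning on them, the $s$-th term has $p$-norm at most $(C\lambda^{t-s})^{1/p}\delta$. The sum is $\lesssim\delta$, and Lemma \ref{lem:yar} gives the upper bound.

For the lower bound, let each input independently apply $x\mapsto\theta A'_t$ or $x\mapsto\psi_b(x,Z_t)e$, each with probability $1/2$. Join these maps as in the proof of Theorem \ref{thm:main}. Both are $\ell$-Lipschitz, so the system is admissible. With probability $2^{-2-d-m}$, the first two steps apply them in this order and $(\theta A_1',Z_2)$ lies in a core. If it is the core of box $i$, then $X^x_2=b_i\delta e$. Apply Lemma \ref{lem:count} with $T=2$, $\zeta=\delta/2$, and $\delta$ a large constant multiple of $\epsilon$.
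\end{proof}

\subsection{Marginally Contractive Scalar Systems}

Let $d=p=1$, $m=2$ and $L=2$. With independent inputs the exponent is $3/2$ for every $\lambda$. With $2$-dependent inputs it is
\[
\kappa=\frac32\Big(1+\frac{1}{\log_2(1/\lambda)}\Big).
\]
This equals $3$ at $\lambda=1/2$, about $11.4$ at $\lambda=0.9$, and about $105$ at $\lambda=0.99$. Under independence, slow contraction affects only the constant in front of the rate. Under dependence it changes the exponent.

\appendix

\section{Approximation Rates of Feedforward Networks}\label{app:ff}

\begin{lemma}[{\cite[Theorem 2]{Yar18}}]\label{lem:yar}
Let $g:[-1,1]^D\to\R$ be $1$-Lipschitz and $0<\delta\leq1$. There is a layered feedforward ReLU network, of width depending only on $D$ and with $O_D(\delta^{-D/2})$ weights, that approximates $g$ uniformly to within $\delta$.
\end{lemma}

We apply this with $D=d+m$ to a constant multiple of each coordinate of $f$, and run the $d$ networks in parallel. On the cube we append the layer $\clip(z)=\sigma(z+1)-\sigma(z-1)-1$. It keeps the output in $\X$ and does not increase the error in any coordinate.

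\section{Counting the Behaviours of Recurrent Networks}\label{app:count}

We use the following result of Goldberg and Jerrum \cite[Theorem 2.3]{GJ95}. Suppose a class of $\{0,1\}$-valued functions has $P$ real parameters, and is evaluated from the parameters and the argument by an algorithm with at most $Q$ arithmetic operations and comparisons. Then its Vapnik--Chervonenkis dimension is $O(PQ)$.

\begin{lemma}\label{lem:count}
Let $N\geq2$, let $\mu_1,\ldots,\mu_N$ be probability laws on $\U^T$, and let $\zeta:\U^T\to\R$ be measurable. Let $W\geq1$ satisfy $W^2T\log N\leq cN$, with $c$ sufficiently small. Then there is $b\in\{0,1\}^N$ such that every RNN of size at most $W$, from every deterministic initial state, satisfies
\begin{equation}\label{eq:miss}
\frac1N\sum_{i=1}^N\mu_i\Big(\mathbf 1\{\langle\widehat X_T,e\rangle>\zeta\}\neq b_i\Big)>\frac1{16}.
\end{equation}
\end{lemma}

\begin{proof}
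Suppose that for each $b$ some network and initial state violate \eqref{eq:miss}. Draw one input string from each $\mu_i$. By Markov's inequality, with probability at least $1/2$ the network chosen for $b$ errs on at most $N/8$ of the strings. So there is a single choice of $N$ strings for which this holds for at least half of all tables. By Hoeffding's inequality, a Hamming ball of radius $N/8$ contains at most $2^N\exp(-N/4)$ tables. Networks of size at most $W$ must therefore produce at least $\frac12\exp(N/4)$ different decision vectors on these strings.

On the other hand, there are at most $\exp(O(W\log(2W)))$ choices of layer widths and of positions of non-zero coefficients. For each choice, the coefficients and the initial state form $O(W)$ real parameters. Given a string and its threshold $\zeta$, the decision takes $O(WT)$ operations and comparisons. The Vapnik--Chervonenkis dimension is thus $O(W^2T)$. By Sauer's lemma, the total number of decision vectors is at most $\exp(O(W^2T\log N))$. This is a contradiction when $c$ is small.
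\end{proof}

\section{Proof of Corollary \ref{cor:noncompact}}\label{app:noncompact}

Let $R=\lceil c_3\log(1/\epsilon)\rceil$ with $c_3$ large, and let $0<\delta\leq1$. After rescaling, Lemma \ref{lem:yar} gives a network $\widehat f$ of size $\lesssim(R/\delta)^{(d+m)/2}$ that is within $\delta$ of $f$ on $[-2R,2R]^{d+m}$. We truncate its arguments to this cube, so that $\|\widehat f\|\lesssim R$ everywhere. Run $R$ copies in parallel:
\[
z^{(0)}_t=0,\qquad z^{(j)}_t=\widehat f\big(z^{(j-1)}_{t-1},U_t\big)\quad(1\leq j\leq R),\qquad\widehat X_t=z_t^{(R)}.
\]
If each $z^{(j)}$ is stored in the last hidden layer as $(\sigma(z^{(j)}),\sigma(-z^{(j)}))$, this is a network of the form \eqref{eq:rnn}. Its update is Lipschitz in its state, uniformly in the input, and after $R+1$ steps its state does not depend on the initial state. It therefore satisfies \eqref{eq:con} with some finite constant.

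Fix $t$ and put $s_0=\max\{t-R,0\}$. For $s_0\leq s\leq t$, let $Y_s=\Phi_{s_0,s}(0)$, and let $\widehat Y_s$ be the corresponding orbit of $\widehat f$. From the zero initial state, $\widehat X_t=\widehat Y_t$. Let $G$ be the event that $X^0_{s_0}$, and all $Y_s$ and $U_s$ with $s_0<s\leq t$, have maximum norm at most $R$. By stationarity $Y_s$ has the law of $X^0_{s-s_0}$, so $\Prob(G^c)\lesssim R\exp(-cR)$.

Let $\omega_R$ be the modulus of continuity on $[-2R,2R]^d$. The proof of Lemma \ref{lem:mod} uses only the Lipschitz bound and the two-point moment bound, and so it applies to the maps $x\mapsto\Phi_{0,k}(2Rx)/(2R)$. Hence
\[
S:=\sum_{s_0<s\leq s'\leq t}\omega_R(\Phi_{s,s'},\delta)\qquad\text{satisfies}\qquad\|S\|_p\lesssim R^2\delta^{1-d/q}.
\]
On $G\cap\{S\leq1\}$, induction on $s$ using \eqref{eq:tele} shows that $\|\widehat Y_s-Y_s\|\leq S$, and that $\widehat Y_s$ and $F_s(\widehat Y_{s-1})$ stay in $[-2R,2R]^d$. On $G\cap\{S>1\}$ we have $\|\widehat Y_t-Y_t\|\lesssim R\leq RS$. Therefore
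\[
\|(\widehat Y_t-Y_t)\mathbf 1_G\|_p\lesssim R^3\delta^{1-d/q}.
\]
Next, $Y_t=X_t^0$ if $t\leq R$. If $t>R$, then on $G$ both are images under $\Phi_{t-R,t}$ of points of $[-R,R]^d$, so \eqref{eq:mod1} gives
\[
\|(Y_t-X^0_t)\mathbf 1_G\|_p\lesssim R\,L^{-R(q-\nu)/\nu}.
\]
Finally, the Cauchy--Schwarz inequality gives $\|(\widehat X_t-X^0_t)\mathbf 1_{G^c}\|_p\lesssim R\,\Prob(G^c)^{1/(2p)}$.

For large $c_3$, each of the last two errors is at most $\epsilon/3$. The first is at most $\epsilon/3$ when $\delta=c(\epsilon/R^3)^{q/(q-d)}$. The total size is then $\lesssim R(R/\delta)^{(d+m)/2}$, which is at most $\epsilon^{-\kappa}\log^{c'}(1/\epsilon)$. \qed

\end{document}
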